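\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LR}{\mathrm{LeakyReLU}}
\newcommand{\RE}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inter}{\operatorname{int}}

\title{When a Non-Monotone Activation Is Worth Exactly One Neuron:\\ Minimum Width of Deep Narrow Networks with GELU and SiLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric theory of minimum width for uniform approximation rests on the monotonicity of the activation function, which GELU, SiLU and Mish do not have. We determine what these activation functions gain. Let $d_x$ and $d_y$ be the input and output dimensions. If $w>3d_x/2$ and $w\ge d_y$, we prove that their networks of width $w$ approximate exactly the same maps as ReLU or LeakyReLU networks of width $w+1$, and that no continuous activation function approximates more at width $w$. The threshold is sharp: for $d_x\le w\le 3d_x/2$ and $d_y=w$, an explicit polynomial map refutes both statements. It follows that for $d_x+2\le d_y\le 2d_x$ the minimum width of GELU, SiLU and Mish networks is exactly one less than that of ReLU networks, and is the least among all continuous activation functions. For $d_y>d_x$, we also show that width $d_y$ is universal for some continuous activation function if and only if $d_y\ge 2d_x$, or $d_y=2d_x-1$ with $d_x\ge4$ even. The main step is to produce all self-intersections of a projected embedding by a single fold.
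\end{abstract}

\section{Introduction}\label{sec1}
A deep neural network can make up for narrow layers by having many of them, but only down to a certain width. Below that width, some continuous maps stay at a positive distance from every network, whatever its depth. The least width at which this does not happen is called the minimum width for the Universal Approximation Property (UAP).

Throughout, approximation is uniform on compact sets, $m=d_x$ is the input dimension and $n=d_y$ is the output dimension. The minimum width $w_{min}(m,n,\sigma)$ also depends on the activation function $\sigma$. This dependence is the subject of the present paper.

\subsection{Why Non-Monotone Activation Functions Are Important}
\citet{Yang} compared the variants of ReLU at a fixed width. They proved that ELU, SELU and LeakyReLU networks approximate the same maps, and that $w_{min}(m,2m,\sigma)=2m+1$ for all three. They also gave a geometric proof of the inequality
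\begin{equation}\label{eq_kim}
w_{min}(m,n,\sigma)\ge n+1\qquad(m<n\le 2m)
\end{equation}
of \citet{Kim}, and proposed to refine the minimum width for a broader class of activation functions.

These results concern monotone activation functions. The hidden layers are then limits of embeddings, so they cannot create a stable self-intersection. GELU and SiLU, which are standard in current practice, decrease on a half-line, and a layer built from them can glue points together. This raises three questions. Does gluing lower the minimum width? Would a more oscillatory or a learned activation function lower it further? In which dimensions does (\ref{eq_kim}) really depend on monotonicity?

The difficulty is that gluing is irreversible and very restricted. Two inputs that have been identified are never separated again, and a GELU neuron can only fold the whole space along a hyperplane.

\subsection{Our Contributions}
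Our positive results hold for \emph{folding} activation functions, which include GELU, SiLU, Mish, HardSwish and $\sin$. Our negative result holds for \emph{unimodal} ones, which include the first three (Definition \ref{def_fold}). Table \ref{tab} compares the results with earlier work.
\begin{itemize}
\item For folding $\sigma$, $2w>3m$ and $n\le w$, networks with activation $\sigma$ and width $w$ approximate exactly the same maps as ReLU or LeakyReLU networks of width $w+1$. They also approximate every network of width $w$ with any continuous activation function (Theorem \ref{thm_equiv}).
\item For unimodal $\sigma$, both statements fail whenever $m\le w\le 3m/2$ and $n=w$ (Theorem \ref{thm_sharp}). Thus the threshold $3m/2$ is exact for GELU, SiLU and Mish in every input dimension.
\item In the range $m<n\le 2m$, a folding activation function lowers the minimum width by exactly one, and no continuous activation function lowers it more (Theorem \ref{thm_min}). The only pairs in this range that the theorem leaves out are $(m,m+1)$ with $m\ge4$ even.
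\item Inequality (\ref{eq_kim}) holds for every continuous activation function, except when $n=2m$, or $n=2m-1$ with $m\ge 4$ even. In these two cases it fails for every folding activation function (Theorem \ref{thm_nospare}).
\end{itemize}

\begin{table}[htbp]
\small\centering
\caption{Minimum width for uniform approximation of maps $\R^m\to\R^n$.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Dimensions & Activation & Result\\\hline\hline
\citet{Hanin} & all & ReLU & $m+1\le w_{min}\le m+n$\\\hline
\citet{Cai} & all & arbitrary & $w_{min}\ge\max(m,n)$\\\hline
\citet{Kim} & $m<n\le2m$ & monotone & $w_{min}\ge n+1$\\\hline
\citet{Hwang} & all & LeakyReLU & $w_{min}\le\max(2m+1,n)$\\\hline
\citet{Yang} & $n=2m$ & ELU, SELU & $w_{min}=2m+1$\\\hline\hline
Theorem \ref{thm_min} & $m+2\le n\le 2m$ & folding & $w_{min}=w_{min}(m,n,\RE)-1$\\\hline
Theorem \ref{thm_nospare} & $n=2m$ & folding & $w_{min}=2m$\\\hline
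Theorem \ref{thm_nospare} & $n=2m-1$, $m\ge4$ even & folding & $w_{min}=2m-1$\\\hline
Theorem \ref{thm_min} & $n=2m-1$, other $m\ge2$ & folding & $w_{min}=2m$\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}
For monotone activation functions, lower bounds were proved by \citet{Hanin}, \citet{Johnson}, \citet{Park}, \citet{Kim}, \citet{Rochau} and \citet{Ren}. \citet{Hwang} identified the limits of LeakyReLU networks with the limits of projected embeddings. \citet{Chu} proved that $w_{min}=m+n$ for ReLU and LeakyReLU when $m\in\{2,3,4,7,8\}$ and $n\le m$.

For general activation functions, upper bounds were given by \citet{Kidger} and \citet{Hwang,HwangC1}. None of them goes below the bounds known for LeakyReLU. \citet{Cai} reached width $n$ for $m=1$ with a specially constructed activation function that has infinitely many extrema. In higher input dimensions, \citet{Park} and \citet{Cai} lowered the width with discontinuous activation functions. For $L^p$ approximation with $\max(m,n)\ge 2$, GELU and ReLU have the same minimum width \citep{Kim,Shin}.

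Projected embeddings have their own literature in topology; see \citet{AM} and the references there. Our factorization through a fold uses the Compression Theorem of \citet{RS}, and its treatment of shadows is in the spirit of \citet{Zeeman}. To our knowledge, this factorization and the obstruction to it are new. Other borrowed ideas are credited where they occur.

\subsection{Notations}
\begin{itemize}
\item \textbf{Compact Approximation}: $\mathcal B\prec\mathcal A$ means that each map in $\mathcal B$ is, on each compact set, a uniform limit of maps in $\mathcal A$. We write $\mathcal A\sim\mathcal B$ if this holds in both directions.
\item \textbf{Inclusion and Projection}: $q(x)=(x,0)$ includes $\R^m$ in a larger Euclidean space, and $\pi_n$ keeps the first $n$ coordinates.
\item \textbf{Smoothness}: smooth means $C^\infty$. Diffeomorphisms and immersions are smooth, and a diffeomorphism of $\R^w$ is onto.
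\item \textbf{Fold}: $V(t,y)=(|t|,y)$ for $(t,y)\in\R\times\R^{w-1}$.
\item \textbf{Double Pair}: a pair $(x,x')$ of distinct points with $f(x)=f(x')$. Both points are called double points. The pair is \emph{regular} if $f(x)-f(x')$ is a smooth submersion near it.
\item \textbf{Triple}: three distinct points $(x_1,x_2,x_3)$ with the same image. The triple is \emph{regular} if $(f(x_1)-f(x_2),f(x_1)-f(x_3))$ is a smooth submersion near it.
\end{itemize}

\section{Preliminary}\label{sec2}
This section fixes the classes of networks and activation functions, and describes which maps their layers generate.

\subsection{Preliminary of Deep Neural Networks}
\begin{definition}[Set of Networks and Minimum Width]
$N^\sigma_{m,n,w}$ is the set of maps $T_L\circ\sigma\circ\cdots\circ\sigma\circ T_0:\R^m\to\R^n$, where $L\ge1$, the $T_i$ are affine, $\sigma$ acts on each coordinate, and all hidden dimensions are at most $w$. For LeakyReLU, the positive slope may depend on the layer. The minimum width $w_{min}(m,n,\sigma)$ is the least $w$ with $C(\R^m,\R^n)\prec N^\sigma_{m,n,w}$, or $\infty$ if there is none.
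\end{definition}

\begin{definition}[Folding and Unimodal Activation Functions]\label{def_fold}
A continuous function $\sigma:\R\to\R$ is \emph{folding} if
\begin{enumerate}[(1)]
\item it is $C^2$ and not affine on some open interval, and
\item for some $t_0$ and $\delta>0$, it is strictly monotone in opposite directions on $[t_0-\delta,t_0]$ and $[t_0,t_0+\delta]$.
\end{enumerate}
A continuous function is \emph{unimodal} if, for some $t_0$, it is strictly monotone in opposite directions on $(-\infty,t_0]$ and $[t_0,\infty)$.
\end{definition}
Examples are checked in Appendix \ref{app_act}. We use transversality, tubular neighborhoods and isotopy extension freely \citep{GG,HirschBook}, together with the following results.

\begin{theorem}[Known Results]\label{thm_known}\leavevmode
\begin{enumerate}[(1)]
\item \citep{Hanin} $C(\R,\R)\prec N^{\RE}_{1,1,2}$.
\item \citep{Hwang} Every diffeomorphism $\Psi$ of $\R^w$ satisfies $\Psi\prec N^{\LR}_{w,w,w}$. Moreover, $w_{min}(m,n,\LR)\le\max(2m+1,n)$.
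\item \citep{Palais} A smooth embedding of a closed ball of $\R^m$ into $\R^w$ is the restriction of $\Psi\circ q$ for some diffeomorphism $\Psi$ of $\R^w$.
\item \citep{Hirsch} If $m<n$, every continuous map $\R^m\to\R^n$ is compactly approximated by immersions.
\item (Compression Theorem, local and relative form; \citealp{RS}) Let $m<w$, and let $E:\R^m\to\R^{w+1}$ be a smooth embedding with a nowhere tangent vector field along it. Suppose that outside a compact set $E=q$ and the field is $e_{w+1}$. Then $E$ is a uniform limit of smooth embeddings $E'$, each equal to $q$ outside a compact set, such that $\pi_w\circ E'$ is an immersion.
\end{enumerate}
\end{theorem}

\subsection{Properties of Layers}
The first two lemmas are standard.

\begin{lemma}[Normal Form]\label{lem_normal}
Let $m,n\le w$ and let $\sigma$ be continuous. Every network in $N^\sigma_{m,n,w}$ is compactly approximated by maps $\pi_n\circ T_L\circ\sigma\circ\cdots\circ\sigma\circ T_0\circ q$ with invertible affine maps $T_i$ of $\R^w$. Every network in $N^{\LR}_{m,n,w}$ is compactly approximated by maps $\pi_n\circ\Phi\circ q$ with $\Phi$ a diffeomorphism of $\R^w$.
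\end{lemma}
\begin{proof}
Pad the weight matrices and biases with zeros, and add a small multiple of the identity to each matrix. For the second statement, also mollify LeakyReLU, which turns it into a diffeomorphism of $\R$.
\end{proof}

\begin{lemma}[One Spare Neuron Simulates Any Activation Function]\label{lem_spare}
For every continuous $\rho$,
\[
N^\rho_{m,n,w}\prec N^{\RE}_{m,n,w+1}\prec N^{\LR}_{m,n,w+1}.
\]
This remains true if each neuron has its own continuous activation function.
\end{lemma}
\begin{proof}
Apply the activation functions of a layer one coordinate at a time. By Theorem \ref{thm_known}(1), two ReLU channels suffice for the current coordinate. The other coordinates are bounded, so after a shift each passes unchanged through one channel. The second relation holds because LeakyReLU tends to ReLU as its slope tends to $0$.
\end{proof}

\begin{lemma}[Maps Generated by a Folding Activation Function]\label{lem_gen}
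Let $\sigma$ be folding and $w\ge2$. The set $\mathcal M$ of maps $G\prec N^\sigma_{w,w,w}$ is closed under composition. It contains every diffeomorphism of $\R^w$, the map $(t,y)\mapsto(\sigma(t),y)$, and the fold $V$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_gen}.
\end{proof}

\section{Minimum Width with Non-Monotone Activation Functions}\label{sec3}
In Subsection \ref{sec31}, we reverse Lemma \ref{lem_spare} and prove
\[
N^\sigma_{m,n,w}\sim N^{\LR}_{m,n,w+1}\qquad(2w>3m,\ n\le w)
\]
for folding $\sigma$. In Subsection \ref{sec32}, we show that the condition $2w>3m$ cannot be weakened. In Subsection \ref{sec33}, we deduce the formula
\[
w_{min}(m,n,\sigma)=w_{min}(m,n,\LR)-1
\]
in the range described above, and decide when width $n$ suffices.

\subsection{Trading One Neuron for a Fold}\label{sec31}
After a fold, the crease lies on the boundary of a half-space that contains the whole image. To undo self-intersections, we therefore need a hypersurface in the domain that separates the two points of each double pair and can be reached from outside the image. We write maps into $\R^w$ as $F=(\tau,\varphi)$, where $\tau$ is the first coordinate, regarded as a height.

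\begin{definition}[Exposed Point]
Let $Q\subset\R^m$ be compact. A point $x$ is \emph{exposed in $Q$} for a smooth map $F=(\tau,\varphi)$ if $d\varphi_x$ is injective and there is no $x'\in Q\setminus\{x\}$ with $\varphi(x')=\varphi(x)$ and $\tau(x')\le\tau(x)$.
\end{definition}
This condition is open in $(x,F)$, with the $C^1$ topology on $F$. Indeed, offending points $x'$ near $x$ are excluded by uniform local injectivity of $\varphi$, and the others by compactness of $Q$.

\begin{lemma}[Unfolding along an Exposed Crease]\label{lem_unfold}
Let $F$ be an immersion of a neighborhood of a compact set $Q\subset\R^m$ into $\R^w$. Let $P\subset\R^m$ be closed, and suppose that every point of $\partial P\cap Q$ is exposed in $Q$. Then
\[
F=\Psi\circ V\circ e\quad\text{on }\inter Q,
\]
where $\Psi$ is a diffeomorphism of $\R^w$ and $e$ is an immersion. The double pairs of $e$ are those double pairs of $F|_{\inter Q}$ whose points are both in $P$ or both outside $P$. Regular pairs that remain are still regular.
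\end{lemma}
\begin{proof}
Put $S=\partial P\cap Q$. The map $\varphi$ is injective on the compact set $S$ and immersive at its points, so it embeds a neighborhood of $S$. Hence there are an open set $A\supset S$ on which $\varphi$ is injective, and a smooth function $\alpha$ on $\R^{w-1}$ with $\tau=\alpha\circ\varphi$ on $A$. Choose a smooth $\mu\ge0$ on $\R^{w-1}$ whose zero set is $\varphi(S)$ and which vanishes there to infinite order.

The points of $S$ are exposed, so $\mu\circ\varphi>0$ on the compact set $\{x\in Q\setminus A:\tau(x)\le\alpha(\varphi(x))\}$. For large $M>0$, the function
\[
\tau'=\tau-\alpha\circ\varphi+M\,\mu\circ\varphi
\]
is therefore positive on $Q\setminus A$. On $A$ it equals $M\mu\circ\varphi$. Thus $\tau'>0$ on $Q\setminus S$, and $\tau'$ vanishes to infinite order on $S$.

Define $e=(-\tau',\varphi)$ on $P$ and $e=(\tau',\varphi)$ off $P$. Then $e$ is smooth on $\inter Q$, and $F=\Psi\circ V\circ e$ for $\Psi(t,y)=(t+\alpha(y)-M\mu(y),y)$. Off $S$, the map $e$ is locally $\Psi^{-1}\circ F$ or its reflection, and on $S$ the differential of $\varphi$ is injective. So $e$ is an immersion. A double pair $(x,x')$ of $F$ in $Q$ has no point in $S$, so $\tau'(x)=\tau'(x')>0$. It is a double pair of $e$ exactly when the same sign was used at both points, and in that case regularity is preserved.
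\end{proof}

\begin{lemma}[Straightening a Tail]\label{lem_straight}
Let $U\subset\R^{m-1}$ be a compact smooth domain (a point if $m=1$). Let $\gamma:(-\infty,R]\times U\to\R^w$ be a smooth embedding with $\gamma(s,\xi)=q(s,\xi)$ for all sufficiently negative $s$. Then $\Psi\circ\gamma=q$ for some diffeomorphism $\Psi$ of $\R^w$.
\end{lemma}
\begin{proof}
The maps $\gamma_\theta(s,\xi)=\gamma(s-\theta,\xi)+\theta e_1$, $\theta\ge0$, form an isotopy of proper embeddings that is stationary outside a compact set. We have $\gamma_0=\gamma$, and $\gamma_\theta=q$ for large $\theta$. Apply isotopy extension.
\end{proof}

We can now prove the geometric core of the paper. The crease will be the boundary of a thin tube around one half of the double points. We make the sheet through the other half vertical, so that its shadow falls on the core of the tube and misses the crease.

\begin{theorem}[Factorization of Projected Embeddings through Folds]\label{thm_factor}
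Let $2w>3m$ and let $\Phi$ be a diffeomorphism of $\R^{w+1}$. Then $\pi_w\circ\Phi\circ q$ is compactly approximated by maps $\Theta\circ q$, where $\Theta$ is a finite composition of diffeomorphisms of $\R^w$ and copies of $V$. If $m\ge2$, at most one copy of $V$ is needed.
\end{theorem}
\begin{proof}
Fix a closed ball $Q_0\subset\R^m$ centered at $0$, on which we approximate.

\smallskip\noindent\emph{Step 1: general position.}
Composing $\Phi$ with a reflection that fixes $q(\R^m)$, we may assume that it preserves orientation. It is then isotopic to the identity. Cutting off the vector field of the isotopy, we may assume that $\Phi$ is the identity outside a compact set, without changing it on $q(Q_0)$.

Apply Theorem \ref{thm_known}(5) to $\Phi\circ q$ and the field $d\Phi(e_{w+1})$. We obtain a nearby embedding $(F,h):\R^m\to\R^w\times\R$ such that $F$ is an immersion equal to $q$ outside a compact set. The double points of $F$ form a bounded set. After a $C^1$-small compactly supported perturbation, $(F,h)$ is still an embedding, all double pairs of $F$ are regular, and $F$ has no triples, since $3m<2w$. It suffices to approximate $F$.

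If $F$ is injective, which is the case for $w>2m$, Theorem \ref{thm_known}(3) finishes the proof. The case $(m,w)=(1,2)$ is treated in Step 6. Otherwise put
\[
c=w-m,\qquad k=2m-w=m-c,\qquad\text{so that}\quad 0\le k<c,\quad c\ge2,\quad 2k\le m-1.
\]
The double pairs $(x,x')$ with $h(x)>h(x')$ form a compact $k$-manifold $Z$ without boundary. As $F$ is an immersion without triples, the two projections embed $Z$ as disjoint submanifolds $Z_+$ and $Z_-$ of $\R^m$. Every double pair has one point in each. Write $Z_\pm=Z_+\cup Z_-$, and choose a closed ball $Q$ of radius $R$ centered at $0$ with $Q_0\cup Z_\pm\subset\inter Q$.

\smallskip\noindent\emph{Step 2: making one sheet vertical.}
The secant directions of $Z_\pm$ are parametrized by a manifold of dimension $2k\le m-1$, and its tangent directions by one of dimension $2k-1$. By Sard's theorem, some unit vector is not tangent to $Z_\pm$ and is a regular value of the secant direction map. Only finitely many secants are parallel to it. After rotating the domain and the target together, this vector is $e_1$. Write $x=(s,\xi)\in\R\times\R^{m-1}$.

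Finitely many points of $Z$ have their image in $Z_-$ on one of these secants, and there are none unless $2k=m-1$. Surround them by open $k$-discs $\Delta_i\subset Z$ whose closures are disjoint smooth discs. Put $Z^0=Z\setminus\bigcup_i\Delta_i$, with images $Z^0_+\subset Z_+$ and $Z^0_-\subset Z_-$. A line parallel to $e_1$ through a point of $Z^0_-$ contains no other double point.

Choose a compact smooth neighborhood $U\subset\R^{m-1}$ of the projection of $Z^0_-$ that misses the projection of $Z_+$. Then $F$ embeds $\R\times U$. By Lemma \ref{lem_straight}, after composing $F$ with a diffeomorphism we have
\begin{equation}\label{eq_flat}
F(s,\xi)=(s,\xi,0)\qquad(s\le R,\ \xi\in U).
\end{equation}

\noindent\emph{Step 3: every point outside $Z_+$ that is close enough to $Z^0_+$ is exposed in $Q$.}
Let $x_*\in Z^0_+$, and let $y_*=(s_0,\xi_0)\in Z^0_-$ be its partner. The images of $dF_{x_*}$ and $dF_{y_*}$ intersect in $dF_{y_*}(T_{y_*}Z_-)$. By (\ref{eq_flat}) and the choice of $e_1$, the vector $e_1$ lies in the second image but not in this intersection. Hence it is not in the first image, and $d\varphi_{x_*}$ is injective.

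If the claim fails, compactness gives such an $x_*$, points $x_j\to x_*$ outside $Z_+$, and points $x_j'\to x'$ in $Q$ with
\[
x_j'\ne x_j,\qquad \varphi(x_j')=\varphi(x_j),\qquad\tau(x_j')\le\tau(x_j).
\]
In the limit, $F(x')=(s,\xi_0,0)=F(s,\xi_0)$ for some $s\le s_0$. The only double point on $\R\times\{\xi_0\}$ is $y_*$, so $x'=x_*$ or $x'=(s,\xi_0)$. The first case contradicts the injectivity of $\varphi$ near $x_*$. In the second case, (\ref{eq_flat}) gives $\varphi(x_j)=\varphi(x_j')=(\xi_j,0)$ with $\xi_j\to\xi_0$. For large $j$ it follows that
\[
F(x_j)=(\tau(x_j),\xi_j,0)=F(\tau(x_j),\xi_j),\qquad (\tau(x_j),\xi_j)\to y_*\neq x_*.
\]
Thus $x_j$ is a double point close to $Z_+$, so it belongs to $Z_+$. This is again a contradiction.

Let $P\subset\inter Q$ be a thin closed tubular neighborhood of $Z_+$ that misses $Z_-$. Its boundary $S$ is an $S^{c-1}$-bundle over $Z$. By the claim, we can take $P$ so thin that the part $S^0$ of $S$ over $Z^0$ is exposed in $Q$.

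\smallskip\noindent\emph{Step 4: confining the remaining shadows to balls.}
Over $\overline{\Delta}_i$, identify $S$ with $\overline\Delta_i\times S^{c-1}$. Fix $v\in S^{c-1}$ and put $J=\bigcup_i\overline\Delta_i\times\{v\}$. Choose a compactly supported smooth function $\chi$ that equals $1$ near $J$ and vanishes near $Z_\pm$. Replace $\varphi(x)$ by $\varphi(x)+\chi(x)(Lx+b)$ with $(L,b)$ small. The map $F$ remains an immersion with the same double pairs, and $S^0$ remains exposed.

For $x\in J$ and $x'\neq x$, each of $d\varphi_x$ and $\varphi(x)-\varphi(x')$ depends submersively on $(L,b)$. By parametric transversality we can arrange the following.
\begin{itemize}
\item $d\varphi$ is injective along $J$. Indeed, the non-injective linear maps $\R^m\to\R^{w-1}$ have codimension $c>k$.
\item Only finitely many $(x,x')\in J\times Q$ with $x\neq x'$ satisfy $\varphi(x)=\varphi(x')$, and none of them has $x'\in S\cup Z_\pm\cup\partial Q$. Indeed, $k+m\le w-1$, and by the first property such pairs cannot accumulate at the diagonal.
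\end{itemize}
Surround these points $x'$ by small disjoint closed balls in $\inter Q\setminus(S\cup Z_\pm)$. Let $Q_1$ be $Q$ with their interiors removed. Every point of $S^0\cup J$ is exposed in $Q_1$. The points of $S$ that are not exposed in $Q_1$ therefore form a compact subset of the disjoint open cells $\Delta_i\times(S^{c-1}\setminus\{v\})\cong\R^{m-1}$. By thickening these cells slightly, we enclose this subset in the interiors of further smooth closed $m$-balls.

Altogether, we have finitely many disjoint smooth closed balls $D_l\subset\inter Q\setminus Z_\pm$ such that, for $Q'=Q\setminus\bigcup_l\inter D_l$, every point of $S\cap Q'$ is exposed in $Q'$. Each double pair has exactly one point in $P$. By Lemma \ref{lem_unfold},
\[
F=\Psi\circ V\circ e\quad\text{on }\inter Q',
\]
where $e$ is an injective immersion.

\smallskip\noindent\emph{Step 5: moving the balls out of the way.}
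Since $c\ge 2$, the manifold $\Omega=\inter Q\setminus Z_\pm$ is connected. Shrinking the balls and moving their centers, we find a compactly supported isotopy of $\Omega$ that carries all the $D_l$ off $Q_0$. Let $\kappa$ be the inverse of its final map, extended by the identity. Then $\kappa(Q_0)\subset\inter Q'$.

The map $\kappa$ is generated by a time-dependent vector field $X$ with compact support in $\Omega$. Now $F$ properly embeds $\R^m\setminus Z_\pm$ in $\R^w\setminus F(Z_+)$, so $dF(X)$ extends to a compactly supported field on the latter set. Its flow gives a diffeomorphism $\Gamma$ of $\R^w$ with $\Gamma\circ F=F\circ\kappa$. On $Q_0$ we obtain
\[
F=\Gamma^{-1}\circ\Psi\circ V\circ(e\circ\kappa).
\]
Here $e\circ\kappa$ embeds the ball $Q_0$, and Theorem \ref{thm_known}(3) completes the proof in this case.

\smallskip\noindent\emph{Step 6: the case $(m,w)=(1,2)$.}
Let $Q$ be a compact interval with $Q_0\subset\inter Q$. We use induction on the number of double pairs in $Q$, for immersions with regular double pairs and no triples. If there are none, use Theorem \ref{thm_known}(3).

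Otherwise $F(Q)$ is a finite connected plane graph with a cycle, so some edge separates the unbounded face from a bounded face. Let $F(s_0)$ be an interior point of this edge. Removing it leaves the graph connected, so some double pair has a point on each side of $s_0$. Join $F(s_0)$ to infinity by a smoothly embedded ray in the unbounded face, transverse to $F$ and eventually equal to the negative first axis. After this ray is straightened by Lemma \ref{lem_straight}, the point $s_0$ is exposed in $Q$. Lemma \ref{lem_unfold} with $P=[s_0,\infty)$ gives $F=\Psi\circ V\circ e$, where $e$ has fewer double pairs. Apply the induction hypothesis to $e$ on a slightly smaller interval.
\end{proof}

\begin{theorem}[Equivalence between Folding Networks and Wider ReLU Networks]\label{thm_equiv}
Let $\sigma$ be folding, $2w>3m$ and $n\le w$. Then
\[
N^\sigma_{m,n,w}\sim N^{\RE}_{m,n,w+1}\sim N^{\LR}_{m,n,w+1}.
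\]
Moreover, $N^\rho_{m,n,w}\prec N^\sigma_{m,n,w}$ for every continuous $\rho$, even if $\rho$ varies from neuron to neuron.
\end{theorem}
\begin{proof}
By Lemma \ref{lem_normal}, a network in $N^{\LR}_{m,n,w+1}$ is compactly approximated by maps $\pi_n\circ\Phi\circ q=\pi_n\circ(\pi_w\circ\Phi\circ q)$. Since $w\ge 2$, Theorem \ref{thm_factor} and Lemma \ref{lem_gen} give $N^{\LR}_{m,n,w+1}\prec N^\sigma_{m,n,w}$. All the statements now follow from Lemma \ref{lem_spare}.
\end{proof}
By \citet{Yang}, networks with ELU, SELU, CELU or Softplus lie between ReLU and LeakyReLU networks of the same width. Each of them can therefore replace ReLU in Theorem \ref{thm_equiv}.

\subsection{Sharpness of the Threshold $3m/2$}\label{sec32}
When $2w\le3m$, three sheets can meet stably. We construct a map for which the three double pairs of a triple lie on one connected family of double pairs. Counted modulo $2$, a network must then create all three at the same neuron, and a two-to-one activation function cannot do this.

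Networks with folds are far from generic, so we count with cohomology. All coefficients are in $\Z/2$. For a closed set $C\subset X$, write $H^*_C(X)=H^*(X,X\setminus C)$. A class supported on $C$ is also regarded as supported on any larger closed set. The cup product of classes supported on $C$ and $C'$ is supported on $C\cap C'$.

For continuous $G:X\to\R^d$, let $[G]\in H^d_{G^{-1}(0)}(X)$ be the pullback of the generator of $H^d_{\{0\}}(\R^d)$. We have $[(G,G')]=[G][G']$. The class $[G]$ is unchanged by invertible linear maps of $\R^d$, and by homotopies whose zeros stay in the chosen support.

Let $X_2$ and $X_3$ be the spaces of ordered pairs and triples of distinct points of $\R^m$, and let $\iota(x,x')=(x',x)$. For a class $u$ on $X_2$, let $u_{ij}$ be its pullback under $(x_1,x_2,x_3)\mapsto(x_i,x_j)$. For continuous $g:\R^m\to\R^w$, let $C(g)\subset X_2$ and $T(g)\subset X_3$ be the sets of its double pairs and triples.

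\begin{lemma}[Counting near a Regular Triple]\label{lem_count}
Let $(p_1,p_2,p_3)$ be a regular triple of a continuous map $f:\R^m\to\R^w$. There are a compact set $K$ and $\varepsilon>0$ with the following property. For every continuous $g$ with $\sup_K|g-f|<\varepsilon$, there are linear maps
\[
d_{ij}:H^w_{C(g)}(X_2)\to\Z/2\quad(i\ne j),\qquad\Lambda:H^{2w}_{T(g)}(X_3)\to\Z/2
\]
such that
\begin{enumerate}[(1)]
\item $d_{ij}([g(x)-g(x')])=1$ and $d_{ji}=d_{ij}\circ\iota^*$;
\item $d_{ij}=d_{kl}$ if $(p_i,p_j)$ and $(p_k,p_l)$ are joined by a path of regular double pairs of $f$;
\item $\Lambda(u_{ij}\,u'_{ik})=d_{ij}(u)\,d_{ik}(u')$ for all $u,u'$ and $\{i,j,k\}=\{1,2,3\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app_count}.
\end{proof}

\begin{theorem}[Failure of the Equivalence up to Width $3m/2$]\label{thm_sharp}
Let $m\le w\le 3m/2$ and $\psi(t)=t^3-t$. There is a polynomial map $f:\R^m\to\R^w$ such that
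\[
f\prec N^\psi_{m,w,w}\prec N^{\RE}_{m,w,w+1},\qquad\text{but}\qquad f\nprec N^\sigma_{m,w,w}\ \text{ for every unimodal }\sigma.
\]
\end{theorem}
\begin{proof}
\emph{The map.} Put $c=w-m$, so that $2c\le m$. For $x=(t,a)\in\R\times\R^{m-1}$, let $y=(\psi(t),a)\in\R^m$. Let $y'$ consist of the first $c$ coordinates of $y$, and $y''$ of the next $c$. Define
\[
f(t,a)=(y,\ t^2y'+t\,y'')\in\R^m\times\R^c.
\]
This is $q$, followed by the diffeomorphism $(t,a,z)\mapsto(t,a,z+t^2y'+ty'')$, followed by $\psi$ on the first coordinate. As $\psi$ is folding, Lemma \ref{lem_gen} gives $f\prec N^\psi_{m,w,w}$ for $w\ge2$. For $w=1$ we have $f=\psi$. The second relation is Lemma \ref{lem_spare}.

The points $p_1=(-1,0)$, $p_2=(0,0)$, $p_3=(1,0)$ are mapped to $0$. Near each of them $y$ is a coordinate system, and the image of $f$ is a graph over it. The three graphs have linear parts $y'-y''$, $0$ and $y'+y''$. Hence the triple is regular.

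Consider the half-ellipse $t^2+t\tilde t+\tilde t^{\,2}=1$, $t<\tilde t$, on which $\psi(t)=\psi(\tilde t)$. If $c=0$, take $a=0$. If $c\ge1$, choose $a$ so that $y'=(\psi(t),0,\dots,0)$, $y''=-(t+\tilde t)y'$, and the remaining coordinates vanish. Then $((t,a),(\tilde t,a))$ is a path of double pairs through $(p_1,p_2)$, $(p_1,p_3)$ and $(p_2,p_3)$.

These pairs are regular, because the differential of $f(t,a)-f(\tilde t,\tilde a)$ is block triangular with surjective blocks. First, the component $a-\tilde a$ is a submersion. Second, $(\psi'(t),\psi'(\tilde t))\neq0$ on the half-ellipse. Third, varying $y''$ at both points changes only the last $c$ components, with derivative $(t-\tilde t)I$. Thus $d_{12}=d_{13}=d_{23}$ in Lemma \ref{lem_count}. Call this map $d$.

\smallskip\noindent\emph{The obstruction.} A unimodal function can be written as $\sigma=\sigma(t_0)\pm\beta^2$, with $\beta$ continuous and strictly increasing. Suppose that $f\prec N^\sigma_{m,w,w}$. By Lemma \ref{lem_normal}, we can apply Lemma \ref{lem_count} to a map $g=g_L$, where
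\[
g_0=q,\qquad g_l=\Theta_l\circ g_{l-1},
\]
and each $\Theta_l$ is an invertible affine map, the map $(t,z)\mapsto(\beta(t),z)$, or the map $(t,z)\mapsto(t^2,z)$.

Since $C(g_l)\subset C(g)$, each $g_l$ defines a class $[g_l(x)-g_l(x')]\in H^w_{C(g)}(X_2)$. The value of $d$ on it is $0$ for $l=0$ and $1$ for $l=L$. Maps of the first two kinds do not change the class; for the second kind, use the linear homotopy from $\beta$ to the identity. So for some $l$, with $g_{l-1}=(h,z)$, the classes
\[
u=[(h(x)-h(x'),\,z(x)-z(x'))],\qquad v=[(h(x)^2-h(x')^2,\,z(x)-z(x'))]
\]
satisfy $d(u)=0$ and $d(v)=1$. We claim that
\begin{equation}\label{eq_four}
v_{12}v_{13}=u_{12}v_{13}+u_{13}v_{12}+u_{23}v_{21}\qquad\text{in }H^{2w}_{T(g)}(X_3).
\end{equation}
Applying $\Lambda$ to (\ref{eq_four}) gives $1=0$, the desired contradiction.

To prove the claim, write $h_i=h(x_i)$ and $z_i=z(x_i)$. The set $\Sigma=\{|h_1|=|h_2|=|h_3|\}\subset\R^3$ consists of the line $\ell_0$ spanned by $(1,1,1)$ and the three lines $\ell_i$ obtained by changing the sign of the $i$-th coordinate. Each product in (\ref{eq_four}) equals $[(z_1-z_2,z_1-z_3)]$ times the pullback of a class in $H^2_\Sigma(\R^3)$. These classes and their zero sets are, in order,
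\[
\begin{array}{ll}
{[(h_1^2-h_2^2,\ h_1^2-h_3^2)]}, & \ell_0\cup\ell_1\cup\ell_2\cup\ell_3,\\[2pt]
{[(h_1-h_2,\ h_1^2-h_3^2)]}, & \ell_0\cup\ell_3,\\[2pt]
{[(h_1-h_3,\ h_1^2-h_2^2)]}, & \ell_0\cup\ell_2,\\[2pt]
{[(h_2-h_3,\ h_2^2-h_1^2)]}, & \ell_0\cup\ell_1.
\end{array}
\]
The complement of $\Sigma$ is homotopy equivalent to a sphere with eight punctures. So a class in $H^2_\Sigma(\R^3)$ is determined by its values on small discs transverse to the eight half-lines. Each of the four maps is a submersion along its zero set away from the origin, so its class takes the value $1$ exactly on the half-lines of that zero set. Modulo $2$, the first class is therefore the sum of the other three.
\end{proof}

\subsection{Minimum Width of Networks with Folding Activation Functions}\label{sec33}
To apply Theorem \ref{thm_equiv} at the minimum width, we need to know that this width lies above the threshold. The next lemma is a form of the antipodal arguments in \citet{Chu} and \citet[Theorem 2.6]{AM}. Let $S^j$ be the unit sphere of $\R^{j+1}\times\{0\}\subset\R^m$.

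\begin{lemma}[Sufficient Condition for Inapproximability]\label{lem_BU}
Let $j<m\le n+j$, and let $f:\R^m\to\R^n$ be continuous. If $(x,-x)$ is a regular double pair of $f$ for every $x\in S^j$, then $f\nprec N^{\LR}_{m,n,n+j}$.
\end{lemma}
\begin{proof}
For $x\in S^j$ and $v\in\R^n$, put $Y(x,v)=x+df_x^{\top}v$. Then
\[
f(Y(x,v))-f(Y(-x,-v))=(df_x\,df_x^\top+df_{-x}\,df_{-x}^\top)\,v+O(|v|^2),
\]
and the matrix is positive definite by regularity. For small $\delta>0$, the left side has positive inner product with $v$ when $|v|=\delta$, and $Y(x,v)\neq Y(-x,-v)$ when $|v|\le\delta$.

If the conclusion fails, Lemma \ref{lem_normal} gives a continuous injection $G:\R^m\to\R^{n+j}$ with $\pi_n\circ G$ as close to $f$ as we wish near $S^j$. The map $H(x,v)=G(Y(x,v))-G(Y(-x,-v))$ is odd and has no zero for $|v|\le\delta$, and $\langle H,(v,0)\rangle>0$ for $|v|=\delta$. Extend $H$ by linear interpolation along the rays in $v$, so that $H(x,v)=(v,0)$ for $|v|=2\delta$. The extension is odd, has no zero, and does not depend on $x$ on the boundary. It thus defines an odd map from the join $S^j*S^{n-1}=S^{n+j}$ to $\R^{n+j}\setminus\{0\}$. This contradicts the Borsuk--Ulam theorem.
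\end{proof}

\begin{proposition}[Bounds for LeakyReLU]\label{prop_LR}
Write $W(m,n)=w_{min}(m,n,\LR)$.
\begin{enumerate}[(1)]
\item If $n\le2m$, then $W(m,n)\ge m+\lfloor n/2\rfloor+1$.
\item If $m=2$, or $m\ge3$ is odd, then $W(m,2m-1)=2m+1$.
\item If $m\ge4$ is even, then $W(m,2m-1)=2m$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app_LR}.
\end{proof}
The value in (3) is, to our knowledge, due to \citet{Hwang}. We include its short proof because, by (2), it does not extend to $m=2$. The obstruction for $m=2$ is a version for planar domains of results of \citet{Giller} and \citet{ARS} on surfaces in $\R^3$.

\begin{theorem}[Minimum Width for Folding Activation Functions]\label{thm_min}
Let $\sigma$ be folding and $n\le 2m$, and suppose that $W(m,n)>3m/2+1$. Then
\[
w_{min}(m,n,\sigma)=\min_{\rho\in C(\R,\R)}w_{min}(m,n,\rho)=W(m,n)-1=w_{min}(m,n,\RE)-1.
\]
The hypothesis holds for all $m<n\le2m$, except possibly when $n=m+1$ and $m\ge4$ is even.
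\end{theorem}
\begin{proof}
Put $w=W(m,n)-1$. Then $2w>3m$, and $w\ge m+\lfloor n/2\rfloor\ge n$ by Proposition \ref{prop_LR}(1). By Theorem \ref{thm_equiv}, both $N^\sigma_{m,n,w}$ and $N^{\RE}_{m,n,w+1}$ have the UAP. By Lemma \ref{lem_spare}, $w_{min}(m,n,\rho)\ge w$ for every continuous $\rho$, and $w_{min}(m,n,\RE)\ge w+1$. This proves the equalities.

By Proposition \ref{prop_LR}(1), the hypothesis holds when $2\lfloor n/2\rfloor>m$. This covers $n\ge m+2$, and $n=m+1$ with $m$ odd. It also holds for $(2,3)$, since $W(2,3)=5$.
\end{proof}
The theorem also applies to some pairs with $n\le m$. Together with the values of \citet{Chu}, it gives $w_{min}(m,m,\sigma)=2m-1$ for $m=3,4,7,8$ and every folding $\sigma$.

Finally, we determine when the general lower bound $w_{min}\ge n$ of \citet{Cai} is attained by a continuous activation function.

\begin{theorem}[Conditions for Reaching the Output Dimension]\label{thm_nospare}
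For $n>m$, the following are equivalent.
\begin{enumerate}[(1)]
\item $w_{min}(m,n,\sigma)=n$ for every folding $\sigma$.
\item $w_{min}(m,n,\rho)=n$ for some continuous $\rho$.
\item $n\ge2m$, or $n=2m-1$ and $m\ge4$ is even.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (1) implies (2). If (2) holds, Lemma \ref{lem_spare} gives $W(m,n)\le n+1$. Proposition \ref{prop_LR}(1) then excludes $n\le2m-2$, and Proposition \ref{prop_LR}(2) excludes the other cases outside (3).

If (3) holds, then $2n>3m$, and $W(m,n)\le n+1$ by Theorem \ref{thm_known}(2) or Proposition \ref{prop_LR}(3). Theorem \ref{thm_equiv} with $w=n$ gives $w_{min}(m,n,\sigma)\le n$. A smaller width confines the output to a hyperplane and is not universal \citep{Cai}.
\end{proof}

\section{An Example: the $2$-Rotation Map}\label{sec4}
\citet{Yang} trained ELU networks on the map $rot_2(re^{i\theta})=re^{2i\theta}$, with success at width $4$ and failure at width $3$. Here $2w=3m$, so Theorem \ref{thm_equiv} does not apply. For this particular map, however, the fold can be written down.

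\begin{proposition}[Width Three Suffices with a Fold]
For every folding $\sigma$, we have $rot_2\prec N^\sigma_{2,2,3}$. In contrast, $rot_2\nprec N^{\LR}_{2,2,3}\sim N^{\mathrm{ELU}}_{2,2,3}$.
\end{proposition}
\begin{proof}
Consider
\[
(x,y,0)\mapsto(y,\,x,\,xy)\mapsto(y^2,\,x,\,xy)\mapsto(x^2-y^2,\,2xy,\,x).
\]
The first arrow is the restriction of the diffeomorphism $(x,y,z)\mapsto(y,x,z+xy)$. The second is $V$ followed by $t\mapsto t|t|$ on the first coordinate, which is a limit of diffeomorphisms. The third is the diffeomorphism $(r,x,s)\mapsto(x^2-r,2s,x)$. The first two output coordinates form $\zeta=(x+iy)^2$. The diffeomorphisms $\zeta\mapsto\zeta(|\zeta|^2+\eta)^{-1/4}$ turn this into $rot_2$ as $\eta\to0^+$, so Lemma \ref{lem_gen} proves the first statement.

The second statement is essentially due to \citet{Hwang}, and is Lemma \ref{lem_BU} with $j=1$. The equivalence with ELU is proved in \citet{Yang}.
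\end{proof}

\section{Discussion}\label{sec5}
Above width $3m/2$, the design of continuous activation functions has a ceiling. A single turning point is worth exactly one ReLU neuron, and no further oscillation or learned shape enlarges the set of maps that can be approximated. From width $m$ to width $3m/2$ this is false, because a cubic activation function creates triple intersections that GELU and SiLU cannot imitate.

Several questions are not settled here. Theorem \ref{thm_min} compares minimum widths without evaluating them in general, and we have not verified its hypothesis for all pairs $(m,m+1)$ with $m$ even. The proofs give no bound on the depth and say nothing about training. It would also be interesting to know whether activation functions with $r$ monotone pieces can move the threshold down to $(r+1)m/r$, the largest width at which $r+1$ sheets meet stably.

\appendix
\section{Supplements}
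\subsection{Activation Function Formulae}\label{app_act}
\begin{itemize}
\item $\mathrm{GELU}(t)=t\int_{-\infty}^t\phi$, where $\phi$ is the standard normal density. Its second derivative is $(2-t^2)\phi(t)$. Its first derivative tends to $0$ at $-\infty$ and is positive for $t\ge0$, so it changes sign exactly once.
\item $\mathrm{SiLU}(t)=t/(1+e^{-t})$. Its derivative has the sign of the increasing function $1+t+e^t$.
\item $\mathrm{Mish}(t)=t\tanh\ln(1+e^t)$. It increases for $t\ge0$. For $t<0$ it is negative, and the derivative of $\ln|\mathrm{Mish}(t)|$ is $1/t+4v/((v+1)(v^2+1))$ with $v=1+e^t$. This decreases strictly from $1$ to $-\infty$.
\item $\mathrm{HardSwish}(t)=t\min(\max(t+3,0),6)/6$. It equals $t(t+3)/6$ on $[-3,3]$.
\end{itemize}
The first three are therefore folding and unimodal, and the last is folding.

\section{Proofs}
\subsection{Proof of Lemma \ref{lem_gen}}\label{app_gen}
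This is a Lie bracket argument of a known kind; compare \citet{AL}, \citet{CLT} and \citet{HwangC1}. Networks of width $w$ can be concatenated, so $\mathcal M$ is closed under composition and under locally uniform limits.

Choose $t_1$ in the interval of Definition \ref{def_fold}(1) with $\sigma'(t_1)\sigma''(t_1)\neq0$. As $\eta\to0$ from either side,
\[
\sigma_\eta(t):=\frac{\sigma(t_1+\eta t)-\sigma(t_1)}{\eta\,\sigma'(t_1)}=t+\eta\,\frac{\sigma''(t_1)}{2\sigma'(t_1)}\,t^2+o(\eta)
\]
uniformly on compact sets. Hence $\mathcal M$ contains all affine maps, and the maps that apply $\sigma$ or $\sigma_\eta$ to one coordinate and fix the others.

Let $\mathcal L$ be the set of polynomial vector fields $X$ such that, for each compact set, there are $G_\eta\in\mathcal M$ with $G_\eta=\id+\eta X+o(\eta)$ uniformly on that set, as $\eta\to0$ from either side. By composition, $\mathcal L$ is a vector space. By the convergence of Euler's method, the flow maps of $X\in\mathcal L$ are uniform limits of elements of $\mathcal M$ on compact subsets of their domains. The commutator of the time-$s$ flows of $X$ and $Y$ is $\id+s^2[X,Y]+O(s^3)$, and exchanging $X$ and $Y$ changes the sign. So $\mathcal L$ is a Lie algebra. It contains the affine fields and the fields $x_i^2\partial_i$, and it is invariant under permutations of the coordinates.

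Let $j\ne1$, and let $p$ be a polynomial that does not involve $x_1$. The identities
\[
[x_j\partial_1,x_1^2\partial_1]=2x_1x_j\partial_1,\qquad[p\,\partial_1,x_1x_j\partial_1]=x_jp\,\partial_1,\qquad[p\,\partial_1,x_1^2\partial_1]=2x_1p\,\partial_1
\]
show by induction that $p\,\partial_1$ and $x_1p\,\partial_1$ lie in $\mathcal L$. By symmetry, so do $x_1^r\partial_2$ and $x_1^{r-1}x_2\partial_2$. Now
\[
[x_1^r\partial_2,x_2\partial_1]=x_1^r\partial_1-rx_1^{r-1}x_2\partial_2,\qquad[p\,\partial_1,x_1^{r+1}\partial_1]=(r+1)x_1^rp\,\partial_1
\]
show that $\mathcal L$ contains every polynomial vector field.

Let $\Psi$ be a diffeomorphism. After composing with an affine map, $\Psi(0)=0$ and $d\Psi_0=I$. The isotopy $\Psi(sx)/s$, $0\le s\le 1$, joins the identity to $\Psi$ and is generated by a smooth time-dependent field. On a compact neighborhood of the trajectories of a given compact set, approximate this field uniformly by polynomial fields that are piecewise constant in time. Gronwall's inequality gives $\Psi\in\mathcal M$.

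Near $t_0$ we can write $\sigma(t)-\sigma(t_0)=\pm|\beta(t)|$, where $\beta$ is continuous and strictly increasing and $\beta(t_0)=0$. On a given compact interval and for small $\eta>0$,
\[
|t|=\pm\eta^{-1}\bigl(\sigma(\beta^{-1}(\eta t))-\sigma(t_0)\bigr).
\]
On that interval, $t\mapsto\beta^{-1}(\eta t)$ is a uniform limit of diffeomorphisms of $\R$. Hence $V\in\mathcal M$.\qed

\subsection{Proof of Lemma \ref{lem_count}}\label{app_count}
Every regular double pair of $f$ has arbitrarily small open neighborhoods $N\cong B^w\times B^{2m-w}$ in $X_2$, in which $f(x)-f(x')$ is the projection onto the first ball, centered at $0$. Call them \emph{boxes}. Put $C_\varepsilon=\{|f(x)-f(x')|\le2\varepsilon\}$. For a box $N$ and small $\varepsilon$, the group $H^w_{C_\varepsilon\cap N}(N)$ is $\Z/2$, with generator $[f(x)-f(x')]$.

We use finitely many bounded boxes, chosen independently of $g$, and take $K$ so that $K\times K$ contains them all. Then $C(g)\cap N\subset C_\varepsilon$, so each box defines a restriction map $d_N:H^w_{C(g)}(X_2)\to\Z/2$.

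Each $(p_i,p_j)$ is a regular double pair. Choose boxes $N_{ij}$ around these pairs with $N_{ji}=\iota(N_{ij})$, and put $d_{ij}=d_{N_{ij}}$. The linear homotopy from $g$ to $f$ and the symmetry of the generator give (1).

For (2), fix a path for each pair of pairs that can be joined, and cover it by a finite chain of boxes from $N_{ij}$ to $N_{kl}$ in which consecutive boxes share a point of the path. Consecutive boxes then contain a common smaller box. Restriction to it sends generator to generator, so all the maps $d_N$ along the chain agree for small $\varepsilon$.

For (3), choose a closed $2w$-disc $D\subset X_3$ through $(p_1,p_2,p_3)$ that is mapped diffeomorphically onto a ball around $0$ by $(f(x_1)-f(x_2),f(x_1)-f(x_3))$. Take $D$ so small that $(x_i,x_j)\in N_{ij}$ on it. For small $\varepsilon$, no point of $\partial D$ has both $(x_i,x_j)\in C_\varepsilon$ and $(x_i,x_k)\in C_\varepsilon$. In particular $\partial D$ misses $T(g)$. Let $\Lambda$ be evaluation on $[D,\partial D]$. In $H^{2w}(D,\partial D)$ we have
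\[
u_{ij}u'_{ik}=d_{ij}(u)\,d_{ik}(u')\,[(f(x_i)-f(x_j),\,f(x_i)-f(x_k))],
\]
and the last class is the generator.\qed

\subsection{Proof of Proposition \ref{prop_LR}}\label{app_LR}
\emph{Part (1).} Put $j=\lfloor(2m-n)/2\rfloor$, so that $j<m$ and $n+j=m+\lfloor n/2\rfloor$. For $x=(a,b)\in\R^{j+1}\times\R^{m-j-1}$, let
\[
f(x)=Lb+(|a|^2-1)L'a+B(x,x),
\]
where $L$ and $L'$ are linear and $B$ is symmetric bilinear, all with values in $\R^n$. For $x\in S^j$ we have $f(x)=f(-x)$. By considering $df_x\pm df_{-x}$, we see that the images of $df_x$ and $df_{-x}$ together span the column space of the $n\times(2m-j)$ matrix $(L,\ L'a,\ B(x,\cdot))$.

For fixed $x$, this matrix is a surjective linear function of $(L,L',B)$. The matrices of rank less than $n$ form a finite union of submanifolds of codimension at least $2m-j-n+1>j$. By parametric transversality, for almost all $(L,L',B)$ the rank is $n$ on all of $S^j$. Lemma \ref{lem_BU} gives $W(m,n)>n+j$.

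\smallskip\noindent\emph{Part (2), $m\ge3$ odd.} The upper bound is Theorem \ref{thm_known}(2). Write $x=(a,b)\in\mathbb C\times\R^{m-2}$, and regard $\zeta=(|a|^2-1,b)\in\R^{m-1}$ as a vector in $\mathbb C^{(m-1)/2}$. Let
\[
f(a,b)=(b,\ a^2,\ a\zeta)\in\R^{2m-1}.
\]
For $x=(a,0)\in S^1$ we have $f(x)=f(-x)$. Let $\epsilon_0,\dots,\epsilon_{m-2}$ be the standard real basis of $\R^{m-1}$. The image of $df_{\pm x}$ is spanned by $(0,ia^2,0)$, $(0,a^2,\pm a\epsilon_0)$, and $(e_l,0,\pm a\epsilon_l)$ for $1\le l\le m-2$. The two images together span $\R^{2m-1}$. Lemma \ref{lem_BU} with $j=1$ gives $W(m,2m-1)>2m$.

\smallskip\noindent\emph{Part (2), $m=2$.} Again only the lower bound is needed. Identify $(\R/2\pi\Z)\times\R$ with an open annulus in $\R^2$, and $(\R/2\pi\Z)\times\mathbb C$ with an open solid torus in $\R^3$. For $|s|\le2$, let
\[
f(\theta,s)=\bigl(3\theta,\ e^{i\theta}(s+i\sin3\theta)\bigr),
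\]
and extend $f$ to a continuous map $\R^2\to\R^3$. The points $p_l=(\theta_l,0)$, where $\theta_l=2\pi(l-1)/3$, have the same image. The three tangent planes there are $\{(\vartheta,\zeta):\operatorname{Im}(e^{-i\theta_l}\zeta)=\vartheta\}$. They meet only in $0$, so the triple is regular.

Since $-\sqrt3+i=e^{2\pi i/3}(\sqrt3+i)$, the path
\[
\theta\mapsto\bigl((\theta,-\sqrt3\sin3\theta),\ (\theta+2\pi/3,\ \sqrt3\sin3\theta)\bigr)
\]
consists of double pairs. They are regular, because the two sheets are transverse to the slices $\{\vartheta\}\times\mathbb C$ and meet them in non-parallel lines. The path passes through $(p_1,p_2)$, $(p_2,p_3)$ and $(p_3,p_1)$. Thus $d_{12}=d_{23}=d_{31}$ in Lemma \ref{lem_count}.

If $W(2,3)\le4$, Lemma \ref{lem_normal} gives a continuous injection $(g,h):\R^2\to\R^3\times\R$ such that Lemma \ref{lem_count} applies to $g$. The sign of $h(x)-h(x')$ splits $C(g)$ into two disjoint closed sets. Accordingly $u=[g(x)-g(x')]$ splits as $u^++u^-$, and $\iota^*u^+=u^-$. Put $r=d_{12}(u^+)$. Then $d_{12},d_{23},d_{31}$ take the value $r$ on $u^+$, while $d_{21},d_{32},d_{13}$ take the value $1-r$.

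Likewise, $T(g)$ splits into three disjoint closed sets according to which $h(x_i)$ is largest. The component of $u_{12}u_{13}=u_{23}u_{21}=u_{31}u_{32}$ on the $i$-th set is $u^+_{ij}u^+_{ik}$. Applying $\Lambda$ gives $1=3r(1-r)=0$ in $\Z/2$, a contradiction.

\smallskip\noindent\emph{Part (3).} The lower bound is Part (1). By Theorem \ref{thm_known}(4) and general position, it suffices to approximate, on a closed ball $Q$, an immersion $f:\R^m\to\R^{2m-1}$ whose double pairs are regular and which has no triples. Then $C(f)$ is a $1$-manifold, oriented as a regular level set of $f(x)-f(x')$.

The involution $\iota$ preserves the orientation of $\R^m\times\R^m$, because $m$ is even. It changes the sign of the $2m-1$ defining equations, so it reverses the orientation of $C(f)$. An orientation-reversing involution of a connected $1$-manifold has a fixed point, and $\iota$ has none. Hence $\iota$ exchanges the components of $C(f)$ in pairs.

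Choose one component from each pair and intersect their union with $Q\times Q$. The two projections of this set are compact, and they are disjoint because there are no triples. Let $h$ be a smooth function equal to $1$ on the first and $-1$ on the second. Then $(f,h)$ embeds $Q$ in $\R^{2m}$, and Theorem \ref{thm_known}(2) and (3) give $W(m,2m-1)\le2m$.\qed

\end{document}
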